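# A short proof of the Peng–Yao convergence theorem for generalized mixed equilibrium problems with strict pseudo-contractions and monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Yao proved that a hybrid extragradient algorithm in a Hilbert space converges strongly to the nearest common solution of three problems: a monotone generalized mixed equilibrium problem, a variational inequality for a monotone Lipschitz mapping, and a fixed point problem for finitely many strict pseudo-contractions. We give a short, self-contained proof. It keeps their convexity, continuity and parameter hypotheses and the existence of a common solution, and it drops their coercivity or boundedness condition. The equilibrium step and the extragradient step are each estimated once, at an arbitrary test point, and these estimates give both the descent inequality and the identification of the limit. The cyclic, nonextragradient and weakly convergent variants follow briefly.

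*Mathematics Subject Classification:* 47H05, 47H10, 47J25.

*Key words and phrases:* Generalized mixed equilibrium problem, Hybrid method, Extragradient method, Strict pseudo-contraction, Minty's lemma.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Consider $F:C\times C\to\mathbb R$, $B:C\to H$, and $\varphi:C\to\mathbb R\cup\{+\infty\}$ with nonempty domain $D=\{v\in C:\varphi(v)<+\infty\}$. The generalized mixed equilibrium problem asks for $w\in D$ with

$$F(w,v)+\varphi(v)-\varphi(w)+\langle Bw,v-w\rangle\ge0\qquad\forall v\in C.\tag{1.1}$$

We write $GMEP(F,\varphi,B)$ for its solution set. The case $\varphi=0$, $B=0$ is the equilibrium problem of Blum and Oettli [2]. The case $F=0$, $\varphi=0$ is a variational inequality, with solution set $VI(C,B)$.

A mapping $T:C\to C$ is a $\kappa$-strict pseudo-contraction, where $0\le\kappa<1$, if

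$$\|Tv-Tq\|^2\le\|v-q\|^2+\kappa\|(I-T)v-(I-T)q\|^2\qquad\forall v,q\in C.$$

Its fixed point set is written $Fix(T)$.

The hybrid method goes back to Haugazeau [3], and Nakajo and Takahashi [4] applied it to nonexpansive mappings. Nadezhkina and Takahashi [5] combined it with Korpelevich's extragradient step. Acedo and Xu [6] gave parallel and cyclic versions for strict pseudo-contractions. Peng and Yao [1] joined these schemes to a step for (1.1), and their main result is [1, Theorem 3.1]. Its proof uses a resolvent lemma from a companion paper, a lemma on convex combinations of strict pseudo-contractions, and a convergent subsequence of the weights. It refers to a further paper to show that the limit solves (1.1) and the variational inequality.

General frameworks offer other routes. Bauschke and Combettes [7] reduced strong convergence of the hybrid method to a condition on weak cluster points. Chancelier [8] verified such a condition for the algorithms of [5] and [6], using maximal monotonicity, Opial's condition and subsequences of the weights. Svaiter [9] treated forward-backward and extragradient steps through enlargements of maximal monotone operators. Cegielski, Reich and Zalas [10] developed rules for products and convex combinations of operators. To reach the Peng–Yao theorem by these routes, one needs both the framework and a verification of its hypotheses for each step of the algorithm.

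In this paper we argue directly. Instead of comparing the iterates only with a solution, we compare them with an arbitrary test point $q$. Estimates (3.1) and (3.2) below then each contain one extra term. This term is nonnegative when $q$ is a solution, which gives descent. It is also convex and lower semicontinuous in the iterate, so it passes to weak limits and yields Minty's form of the problem. One calculation thus does both jobs.

The proof of the main theorem needs no properties of resolvents beyond existence, no maximal monotonicity, no Opial condition and no limit of the weights. It does not even need the convexity of the solution set. The individual ingredients are known and are credited in Remark 3.2; the contribution is the shorter proof.

## 2. Preliminaries

We use the following textbook facts. Bounded closed convex subsets of $H$ are weakly compact, and bounded sequences have weakly convergent subsequences. A proper lower semicontinuous convex function is weakly lower semicontinuous and has a continuous affine minorant. The projection onto a nonempty closed convex set $K$ satisfies

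$$\langle h-P_Kh,\,P_Kh-q\rangle\ge0\qquad\forall h\in H,\ q\in K.\tag{2.1}$$

We also use the identity

$$2\langle h-v,v-q\rangle=\|h-q\|^2-\|v-q\|^2-\|h-v\|^2.\tag{2.2}$$

A mapping $M:C\to H$ is monotone if $\langle Mv-Mq,v-q\rangle\ge0$ for all $v,q\in C$. It is $\beta$-inverse strongly monotone, where $\beta>0$, if this product is always at least $\beta\|Mv-Mq\|^2$; in that case $M$ is Lipschitz continuous. If $T$ is a $\kappa$-strict pseudo-contraction and $S=I-T$, expanding the definition gives

$$2\langle Sv-Sq,v-q\rangle\ge(1-\kappa)\|Sv-Sq\|^2\qquad\forall v,q\in C.\tag{2.3}$$

From now on, as in [1], $\varphi$ is proper, convex and lower semicontinuous, and for all $v,q\in C$:

- (A1) $F(v,v)=0$;
- (A2) $F(v,q)+F(q,v)\le0$;
- (A3) $F(\cdot,v)$ is weakly upper semicontinuous;
- (A4) $F(q,\cdot)$ is convex;
- (A5) $F(q,\cdot)$ is lower semicontinuous.

For $M:C\to H$, $q\in D$ and $v\in C$, put

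$$g_M(q,v)=F(q,v)+\varphi(v)-\varphi(q)+\langle Mq,v-q\rangle .$$

The function $g_M(q,\cdot)$ is convex, lower semicontinuous and zero at $q$. A point $w\in D$ belongs to $GMEP(F,\varphi,M)$ exactly when $g_M(w,\cdot)\ge0$.

**Lemma 2.1** (Minty's argument). *Let $M:C\to H$ be continuous and $w\in C$. If $g_M(q,w)\le0$ for all $q\in D$, then $w\in GMEP(F,\varphi,M)$.*

*Proof.* The hypothesis forces $w\in D$. For $v\in D$ and $0<s<1$, put $q_s=sv+(1-s)w\in D$. Then

$$0=g_M(q_s,q_s)\le s\,g_M(q_s,v)+(1-s)\,g_M(q_s,w)\le s\,g_M(q_s,v).$$

Since $g_M(\cdot,v)$ is upper semicontinuous on $D$, dividing by $s$ and letting $s\to0$ gives $g_M(w,v)\ge0$. For $v\notin D$ this inequality is trivial. ∎

The next lemma serves only to show that the algorithm is well defined. It uses von Neumann's minimax theorem [12]: for a real matrix $E$, we have $\min_\theta\max_\mu\mu^{\top}E\theta=\max_\mu\min_\theta\mu^{\top}E\theta$, where $\mu$ and $\theta$ range over probability vectors.

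**Lemma 2.2.** *Let $h\in H$, $r>0$ and $Mv=(v-h)/r$. Then $GMEP(F,\varphi,M)$ consists of exactly one point.*

*Proof.* By (A2), $g_M(q,v)+g_M(v,q)\le-\|q-v\|^2/r$ for $q,v\in D$. This gives uniqueness. For existence, put

$$f(q,v)=g_M(q,v)+\frac{\|q-v\|^2}{2r},\qquad K_q=\{v\in C:f(q,v)\le0\}\quad(q\in D).$$

Each $K_q$ is closed and convex. It is bounded because $g_M(q,\cdot)$ has a continuous affine minorant, so it is weakly compact.

Given $q_1,\dots,q_m\in D$, let $E_{ij}=f(q_i,q_j)$. Then $E_{ij}+E_{ji}\le0$, so $\mu^{\top}E\mu\le0$ for every probability vector $\mu$. The minimax theorem therefore gives a probability vector $\theta$ with $\sum_jE_{ij}\theta_j\le0$ for all $i$. By convexity, $\sum_j\theta_jq_j$ lies in every $K_{q_i}$. By compactness, all the sets $K_q$ have a common point, and Lemma 2.1 shows that it is a solution. ∎

## 3. Strong Convergence Theorems

We begin with the main theorem of [1], which concerns the parallel algorithm.

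**Theorem 3.1.** *Let $F$ satisfy (A1)–(A5), and let $\varphi$ be proper, convex and lower semicontinuous. Let $A:C\to H$ be monotone and $k$-Lipschitz continuous, and let $B:C\to H$ be $\beta$-inverse strongly monotone. For $1\le j\le N$, let $T_j:C\to C$ be an $\varepsilon_j$-strict pseudo-contraction, and put $\varepsilon=\max_j\varepsilon_j$. Suppose that*

$$\Gamma=\bigcap_{j=1}^NFix(T_j)\cap VI(C,A)\cap GMEP(F,\varphi,B)\ne\emptyset .$$

*Let $W_n=\sum_{j=1}^N\zeta_j^{(n)}T_j$, where $\sum_j\zeta_j^{(n)}=1$ for each $n$ and $\inf_n\zeta_j^{(n)}>0$ for each $j$. Take*

$$\lambda_n\in[a,b]\subset(0,1/k),\qquad\alpha_n\in[c,d]\subset(\varepsilon,1),\qquad r_n\in[\gamma,\tau]\subset(0,2\beta).$$

*Starting from $x_1=x\in C$, define $u_n\in D$ and the other iterates by*

$$\begin{cases}
F(u_n,q)+\varphi(q)-\varphi(u_n)+\langle Bx_n,q-u_n\rangle+\dfrac1{r_n}\langle q-u_n,u_n-x_n\rangle\ge0\quad\forall q\in C,\\
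y_n=P_C(u_n-\lambda_nAu_n),\\
t_n=P_C(u_n-\lambda_nAy_n),\\
z_n=\alpha_nt_n+(1-\alpha_n)W_nt_n,\\
C_n=\{q\in C:\|z_n-q\|^2\le\|x_n-q\|^2-(1-\alpha_n)(\alpha_n-\varepsilon)\|t_n-W_nt_n\|^2\},\\
Q_n=\{q\in H:\langle x_n-q,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x .
\end{cases}$$

*Then $\{x_n\}$, $\{u_n\}$, $\{y_n\}$, $\{t_n\}$ and $\{z_n\}$ are well defined and converge strongly to $P_\Gamma x$, the unique point of $\Gamma$ nearest to $x$.*

*Proof.* Put $S_j=I-T_j$, $\delta=\min\{1-\tau/(2\beta),\,1-bk\}>0$, and

$$\rho_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|y_n-t_n\|^2,\qquad\sigma_n=\sum_j\zeta_j^{(n)}\|S_jt_n\|^2 .$$

By convexity, $\|t_n-W_nt_n\|^2\le\sigma_n$. Steps 1 and 2 do not use the rule that produces $x_{n+1}$.

*Step 1: one iteration.* Given $x_n\in C$, the point $u_n$ exists and is unique by Lemma 2.2 with $h=x_n-r_nBx_n$ and $r=r_n$. For $q\in D$, its defining inequality and (A2) give

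$$\frac1{r_n}\langle x_n-u_n,u_n-q\rangle\ge g_B(q,u_n)+\langle Bx_n-Bq,u_n-q\rangle .$$

Since $u_n-q=(x_n-q)-(x_n-u_n)$, the last term is at least

$$\beta\|Bx_n-Bq\|^2-\|Bx_n-Bq\|\,\|x_n-u_n\|\ge-\frac{\|x_n-u_n\|^2}{4\beta}.$$

Hence, by (2.2),

$$\|x_n-q\|^2-\|u_n-q\|^2\ge\delta\|x_n-u_n\|^2+2r_n\,g_B(q,u_n)\qquad\forall q\in D.\tag{3.1}$$

For $q\in C$, (2.1) gives

$$\langle u_n-t_n,t_n-q\rangle\ge\lambda_n\langle Ay_n,t_n-q\rangle,\qquad\langle u_n-y_n,y_n-t_n\rangle\ge\lambda_n\langle Au_n,y_n-t_n\rangle .$$

The right sides add up to $\lambda_n\langle Ay_n,y_n-q\rangle+\lambda_n\langle Au_n-Ay_n,y_n-t_n\rangle$. As $A$ is monotone and $k$-Lipschitz, this is at least

$$\lambda_n\langle Aq,y_n-q\rangle-\tfrac12bk\big(\|u_n-y_n\|^2+\|y_n-t_n\|^2\big).$$

Applying (2.2) to both left sides and adding, we obtain

$$\|u_n-q\|^2-\|t_n-q\|^2\ge\delta\big(\|u_n-y_n\|^2+\|y_n-t_n\|^2\big)+2\lambda_n\langle Aq,y_n-q\rangle\qquad\forall q\in C.\tag{3.2}$$

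Now let $p\in\Gamma$. Since $S_jp=0$, convexity and (2.3) with $\kappa=\varepsilon$ give

$$\|z_n-p\|^2\le\sum_j\zeta_j^{(n)}\|t_n-p-(1-\alpha_n)S_jt_n\|^2\le\|t_n-p\|^2-(1-\alpha_n)(\alpha_n-\varepsilon)\sigma_n .$$

For $q=p$, the last terms of (3.1) and (3.2) are nonnegative. Adding the three estimates yields

$$\|x_n-p\|^2-\|z_n-p\|^2\ge\delta\rho_n+(1-\alpha_n)(\alpha_n-\varepsilon)\sigma_n\qquad\forall p\in\Gamma.\tag{3.3}$$

In particular, $\Gamma\subset C_n$.

*Step 2: if $\{x_n\}$ is bounded and the left side of (3.3) tends to $0$ for some $p\in\Gamma$, then every weak cluster point of $\{x_n\}$ lies in $\Gamma$.* By (3.3), $\rho_n\to0$ and $\sigma_n\to0$. Since $\|z_n-t_n\|^2\le\sigma_n$, it follows that

$$u_n-x_n\to0,\quad y_n-x_n\to0,\quad t_n-x_n\to0,\quad z_n-x_n\to0.\tag{3.4}$$

So the left sides of (3.1) and (3.2) tend to $0$ for each fixed $q$.

Let $x_{n_i}\rightharpoonup w$. Then $w\in C$, and $u_{n_i}$, $y_{n_i}$, $t_{n_i}$ also converge weakly to $w$. As $r_n\ge\gamma$ and $\lambda_n\ge a$, weak lower semicontinuity in (3.1) and (3.2) gives

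$$g_B(q,w)\le0\quad\forall q\in D,\qquad\langle Aq,w-q\rangle\le0\quad\forall q\in C.$$

Lemma 2.1, applied to $(F,\varphi,B)$ and to $(0,0,A)$, shows that $w\in GMEP(F,\varphi,B)\cap VI(C,A)$.

Finally, $S_jt_n\to0$ because $\sigma_n\to0$ and the weights are bounded away from $0$. By (2.3),

$$(1-\varepsilon)\|S_jt_{n_i}-S_jw\|^2\le2\langle S_jt_{n_i}-S_jw,\,t_{n_i}-w\rangle\to0.\tag{3.5}$$

Thus $S_jw=0$ for every $j$, and $w\in\Gamma$.

*Step 3: the hybrid projection.* The inequalities defining $C_n$ and $Q_n$ are affine in $q$ after expansion, so both sets are closed and convex. We have $\Gamma\subset Q_1=H$. If $\Gamma\subset Q_n$, then $\Gamma\subset C_n\cap Q_n$ by Step 1. Hence $x_{n+1}\in C$ exists, and $\Gamma\subset Q_{n+1}$ by (2.1). So the algorithm is well defined, and (2.2) turns the definition of $Q_n$ into

$$\|x_n-q\|^2\le\|x-q\|^2-\|x-x_n\|^2\qquad\forall q\in\Gamma\cup\{x_{n+1}\}.\tag{3.6}$$

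Taking $q\in\Gamma$ shows that $\{x_n\}$ is bounded. Taking $q=x_{n+1}$ shows that $\|x-x_n\|$ increases to a finite limit $\ell$ and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$, we get $\|z_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$. Therefore Step 2 applies.

Pick a weak cluster point $w$ of $\{x_n\}$. Then $w\in\Gamma$ and $\|x-w\|\le\ell$, so (3.6) with $q=w$ gives

$$\limsup_{n\to\infty}\|x_n-w\|^2\le\|x-w\|^2-\ell^2\le0 .$$

Thus $x_n\to w$, and the other four sequences converge to $w$ by (3.4). In the limit, (3.6) reads $\|x-w\|^2+\|w-q\|^2\le\|x-q\|^2$ for all $q\in\Gamma$. Hence $w$ is the unique point of $\Gamma$ nearest to $x$. ∎

The cyclic and nonextragradient algorithms need only small changes.

**Theorem 3.2.** *Theorem 3.1 remains true after either or both of the following modifications.*

(a) *$W_n=T_{[n]}$, where $[n]\in\{1,\dots,N\}$ and $[n]\equiv n\pmod N$.*

(b) *$A$ is $\alpha$-inverse strongly monotone, the condition on $[a,b]$ becomes $[a,b]\subset(0,2\alpha)$, and $t_n=y_n$.*

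*Proof.* (a) The weights are now $0$ or $1$. Their positive lower bound was used only in the last paragraph of Step 2, and we know that $x_{n+1}-x_n\to0$ when that step is applied. Given $j$, choose $m_i\in\{n_i,\dots,n_i+N-1\}$ with $[m_i]=j$. Then $t_{m_i}\rightharpoonup w$ and $\|S_jt_{m_i}\|^2=\sigma_{m_i}\to0$. So (3.5), with $m_i$ in place of $n_i$, gives $S_jw=0$.

(b) By (2.1), $y_n$ arises from $u_n$ by the equilibrium step with data $(0,0,A)$ and step size $\lambda_n$. The proof of (3.1) therefore gives (3.2), with $\delta=\min\{1-\tau/(2\beta),\,1-b/(2\alpha)\}$. The rest is unchanged. ∎

**Remark 3.1.**

(i) Theorem 3.1 is [1, Theorem 3.1] without the assumption that either the coercivity condition (B1) or the boundedness condition (B2) of [1] holds. The range for $r_n$ is misprinted there as $(0,2\alpha)$; no $\alpha$ is defined in that statement, and the proof uses $(0,2\beta)$.

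(ii) After a shift of indices, modification (a) gives [1, Theorem 3.2], and (a) with (b) gives [1, Theorem 3.3].

**Remark 3.2.** The sources of the ingredients are as follows.

(i) Lemma 2.1 is the classical device of Minty [11], in the bifunction form of [2]. Malitsky and Semenov [14] use Minty's lemma for a hybrid method for a single variational inequality. Lemma 2.2 is a version of the resolvent existence theorem of [2] that allows $\varphi$ to take the value $+\infty$, and its finite intersection argument is of a standard type.

(ii) The bound $-\|x_n-u_n\|^2/(4\beta)$ is the transportation formula of Monteiro and Svaiter [9, Lemma 2.8]. Extragradient estimates with a free test point, like (3.2), underlie Nemirovski's complexity analysis [13]. Weighted residuals like $\sigma_n$ appear in [10, Fact 2.7].

(iii) The claim in Step 2 is of the same type as property P2 in [9]. Step 3 is a compressed form of the argument of [3, 7].

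## 4. Weak Convergence Theorems

Steps 1 and 2 also cover the algorithms without the hybrid projection. The next result contains [1, Theorems 4.1–4.3], again without (B1) or (B2).

**Theorem 4.1.** *In the setting of Theorem 3.1 or Theorem 3.2, replace the last three lines of the algorithm by $x_{n+1}=z_n$. Then $\{P_\Gamma x_n\}$ converges strongly to a point $w\in\Gamma$, and $\{x_n\}$, $\{u_n\}$, $\{y_n\}$, $\{t_n\}$ converge weakly to $w$.*

*Proof.* By (3.3), $\|x_n-p\|$ is nonincreasing for each $p\in\Gamma$. So $\{x_n\}$ is bounded and the left side of (3.3) tends to $0$. Hence (3.4) holds. In particular $x_{n+1}-x_n\to0$, as the cyclic case requires, and Step 2 puts every weak cluster point in $\Gamma$.

If $M$ is monotone and continuous, then $g_M(q,v)+g_M(v,q)\le0$ for $q,v\in D$. Together with Lemma 2.1, this gives

$$GMEP(F,\varphi,M)=\bigcap_{q\in D}\{v\in C:g_M(q,v)\le0\},$$

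which is closed and convex. Also $Fix(T_j)=VI(C,S_j)$, as one sees by testing the inequality for a solution $v$ at $T_jv$. Since $A$, $B$ and the $S_j$ are monotone and continuous, $\Gamma$ is closed and convex.

We finish with a standard argument (cf. [15]). Put $w_n=P_\Gamma x_n$. For $m\ge n$, (2.1) and (2.2) give

$$\|w_m-w_n\|^2\le\|x_m-w_n\|^2-\|x_m-w_m\|^2\le\|x_n-w_n\|^2-\|x_m-w_m\|^2 .$$

So $\|x_n-w_n\|$ is nonincreasing, and $\{w_n\}$ is a Cauchy sequence with a limit $w\in\Gamma$. If $v$ is a weak cluster point of $\{x_n\}$, then $v\in\Gamma$ and $\langle x_n-w_n,w_n-v\rangle\ge0$. Passing to the limit along a subsequence gives $-\|v-w\|^2\ge0$. Thus $x_n\rightharpoonup w$, and (3.4) gives the remaining assertions. ∎
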